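# Worst-Case Separation of Two Normal Clusters Along Extreme Kurtosis Directions

Claude

*Autonomous unpublished manuscript*

Peña and Prieto proposed to look for clusters in $p$ dimensions along $2p$ directions that successively maximize and minimize kurtosis. We study what the population versions of these directions guarantee for two normal clusters with unrestricted covariance matrices. Let $\alpha\le1/2$ be the smaller weight and $D$ the Mahalanobis distance. If $\alpha\le1/2-1/\sqrt{12}\approx.211$ and $p\ge2/\alpha$, then for every $D$ all $2p$ projections can have squared correlation at most $2/p$ with Fisher's discriminant. For larger $\alpha$ this is possible exactly when $D$ is below an explicit threshold, and no rule that picks $2p$ directions from second and fourth moments has a lower threshold in high dimension. As $D\to\infty$, the best Fisher ratio among the $2p$ directions, in the worst case over dimensions and covariance matrices, stays bounded for $\alpha<1/3$. It has order $D$ for $\alpha=1/3$ and order $D^2$ for $\alpha>1/3$, and we find all the constants. For the Jones–Sibson index, at every $\alpha$ and $D$ and for large $p$, all $p$ projections can have squared correlation exactly $1/p$ with Fisher's discriminant.

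KEY WORDS: Discriminant analysis; Lower bounds; Normal mixtures; Projection pursuit; Unequal covariance matrices.

## 1. INTRODUCTION

Consider unlabeled observations from two populations that a hyperplane separates almost perfectly. A projection method for clustering should return a short list of directions, at least one of which displays this separation. Peña and Prieto (2001a) build such a list from $p$ uncorrelated projections that successively maximize kurtosis and $p$ that successively minimize it. For two normal populations with a common covariance matrix, they showed that an extreme of the kurtosis gives Fisher's discriminant, unless the smaller weight equals $\alpha_0=1/2-1/\sqrt{12}$. For different covariance matrices, they showed that the extremes satisfy an equation of the same form as the admissible rules of Anderson and Bahadur (1962). That equation does not say how well the populations are separated.

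Later theory has mostly assumed equal or proportional covariance matrices. Loperfido (2013) recovered Fisher's direction from skewness. Virta, Nordhausen, and Oja (2015) and Radojičić, Nordhausen, and Virta (2021) removed the exceptional weight by combining squared skewness and squared excess kurtosis, and their calculations support the combination of Jones and Sibson (1987). Eigenvector methods were studied by Tyler, Critchley, Dümbgen, and Oja (2009), Peña, Prieto, and Viladomat (2010), and Becquart et al. (2024). Failures caused by sampling error in high dimension were found by Bickel, Kur, and Nadler (2018), Auddy and Yuan (2023), and Grozavescu and Girolami (2026). Those failures disappear when the sample is large enough.

The closest precedent for our examples is Peña and Prieto (2001b). They examined two spherical normal populations with different variances and noted that an extreme of the kurtosis can be oblique to the line joining the means. Unequal covariance matrices do not make the clustering problem itself intractable: Brubaker and Vempala (2008) solved it for well-separated normal populations with a different affine invariant algorithm.

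Here we analyze the entire list of $2p$ directions, with no sampling error. The exceptional weight $\alpha_0$ becomes the interval $(0,\alpha_0]$, on which no distance between the clusters gives a guarantee independent of the dimension. For $\alpha_0<\alpha<1/3$ the guaranteed separation stays bounded as the clusters move apart. A fixed fraction of the optimal separation is guaranteed in that limit only when $\alpha>1/3$.

Section 2 reduces the problem to two quadratic forms. Section 3 gives the examples and the matching guarantees. Section 4 treats arbitrary rules based on fourth moments, and then the Jones–Sibson index, whose weight on skewness turns out to be critical for every $\alpha$.

## 2. THE MOMENTS OF THE PROJECTIONS

Throughout, a *mixture* is the distribution
$$\mathbf X\sim(1-\alpha)N_p(\boldsymbol\mu_1,\mathbf V_1)+\alpha N_p(\boldsymbol\mu_2,\mathbf V_2),$$
where $p\ge2$, $0<\alpha\le1/2$, $\boldsymbol\delta=\boldsymbol\mu_2-\boldsymbol\mu_1\ne0$, and the $\mathbf V_i$ are positive definite. Write
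$$\beta=\alpha(1-\alpha),\qquad\theta=1-2\alpha,\qquad k=\sqrt{(1+3\theta^2)/6}=\sqrt{2(1-3\beta)/3}.$$
Then $k<1-\alpha$, and $k-\theta$ has the sign of $\alpha-\alpha_0$.

Let $\mathbf V=(1-\alpha)\mathbf V_1+\alpha\mathbf V_2$. The Fisher ratio $S(\mathbf d)=(\mathbf d'\boldsymbol\delta)^2/\mathbf d'\mathbf V\mathbf d$ has maximum $D^2=\boldsymbol\delta'\mathbf V^{-1}\boldsymbol\delta$. The between-group share of the projected variance and its maximum are
$$t(\mathbf d)=\frac{\beta S(\mathbf d)}{1+\beta S(\mathbf d)},\qquad\rho=\frac{\beta D^2}{1+\beta D^2}.$$

All our questions are affine invariant, so we take $\mathbf X$ to have mean zero and covariance matrix $\mathbf I$. Put $\mathbf m=\sqrt\beta\,\boldsymbol\delta$, $\mathbf P_1=(1-\alpha)\mathbf V_1$, and $\mathbf P_2=\alpha\mathbf V_2$. Then $\mathbf I=\mathbf m\mathbf m'+\mathbf P_1+\mathbf P_2$, and Fisher's direction is the unit vector $\mathbf u=\mathbf m/\sqrt\rho$. For unit $\mathbf d$ we have $t(\mathbf d)=(\mathbf m'\mathbf d)^2$. Thus $t(\mathbf d)/\rho$ is the squared correlation of $\mathbf d'\mathbf X$ with Fisher's discriminant, and $t$ sums to $\rho$ over any orthonormal basis.

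Define
$$\mathbf A=\theta\mathbf m\mathbf m'-\alpha\mathbf P_1+(1-\alpha)\mathbf P_2,\qquad q(\mathbf d)=\mathbf d'\mathbf A\mathbf d.$$
A vector $\mathbf m\neq0$ and a symmetric matrix $\mathbf A$ come from a mixture exactly when
$$\mathbf P_1=(1-\alpha)\mathbf I-\alpha\mathbf m\mathbf m'-\mathbf A,\qquad\mathbf P_2=\alpha\mathbf I-(1-\alpha)\mathbf m\mathbf m'+\mathbf A\tag1$$
are positive definite. In particular, $a=q(\mathbf u)$ satisfies
$$\theta\rho-\alpha(1-\rho)<a<h,\qquad h=\theta\rho+(1-\alpha)(1-\rho)=1-\alpha-\alpha\rho,\tag2$$
and so $|a|<h$. If $\mathbf u$ is an eigenvector of $\mathbf A$, positive definiteness amounts to (2) together with the requirement that the other eigenvalues lie in $(-\alpha,1-\alpha)$.

The classical moment formulas take a simple form in these coordinates.

*Lemma 1.* For unit $\mathbf d$, the skewness $\kappa_3$ and excess kurtosis $\kappa_4$ of $\mathbf d'\mathbf X$ satisfy
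$$\beta\kappa_3^2=t(3q-2\theta t)^2,\qquad\beta\kappa_4=3F,\qquad\text{where }F=q^2-k^2t^2.$$

*Proof.* Let $\Delta=\mathbf d'\boldsymbol\delta$, so that $t=\beta\Delta^2$. The projected components have means $-\alpha\Delta$ and $(1-\alpha)\Delta$. By (1), their second moments are $1-q/(1-\alpha)$ and $1+q/\alpha$. A normal variable with mean $x$ and second moment $y$ has third moment $3xy-2x^3$ and fourth moment $3y^2-2x^4$. Averaging gives $\kappa_3=\Delta(3q-2\theta t)$ and $\kappa_4=\{3q^2-2(1-3\beta)t^2\}/\beta$. ∎

A *maximizing sequence* for an index is an orthonormal basis in which each vector maximizes the index among unit vectors orthogonal to its predecessors. Minimizing sequences are defined likewise. A *kurtosis direction* is any member of a maximizing or minimizing sequence for $F$. Optima are global unless stated otherwise.

*Lemma 2.* (a) If continuous indices converge uniformly on the unit sphere of $\mathbb R^p$, every limit point of their maximizing sequences is a maximizing sequence for the limit index.

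(b) Fix $\alpha$ and a continuous function $G$. Take mixtures of arbitrary dimensions with $\rho_n\to1$, and let $\mathbf d_n$ maximize $G(t,q)$. Every limit point of $t(\mathbf d_n)$ maximizes $G(t,b+(\theta-b)t)$ over $t\in[0,1]$, for some $b\in[-\alpha,1-\alpha]$.

*Proof.* (a) A unit vector orthogonal to the first $j-1$ limit vectors is the limit of the vectors having the same coordinates in the approximating bases. These are competitors at step $j$, so the optimality inequality passes to the limit.

(b) Restrict the forms to a plane containing $\mathbf u_n$ and $\mathbf d_n$, in an orthonormal basis beginning with $\mathbf u_n$. There $\mathbf P_1+\mathbf P_2=\operatorname{diag}(1-\rho_n,1)$. Along a subsequence, therefore, $\mathbf A\to\operatorname{diag}(\theta,b)$ with $b\in[-\alpha,1-\alpha]$. In the limit $q=b+(\theta-b)t$ on the unit circle, and (a) applies. ∎

## 3. THE WORST CASE FOR THE KURTOSIS DIRECTIONS

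Our object of study is
$$S_*(\alpha,D)=\inf\ \sup\{S(\mathbf d):\mathbf d\text{ is a kurtosis direction}\}.$$
The infimum runs over mixtures of all dimensions with the given $\alpha$ and $D$. Let $t_*=\beta S_*/(1+\beta S_*)$ be the corresponding value of $t$. This definition resolves ties in favor of the procedure, but all the bounds below hold however ties are resolved.

Set
$$D_*^2=\frac1{\alpha(k-\theta)}\quad\text{if }\alpha>\alpha_0,\qquad D_*=\infty\quad\text{if }\alpha\le\alpha_0.$$
Since $\rho/(1-\rho)=\beta D^2$, the condition $D<D_*$ is equivalent to $k\rho<h$.

### 3.1 The Mixtures That Defeat All $2p$ Directions

An uninformative direction does no harm, because Fisher's direction survives in its orthogonal complement. We therefore make each step remove a small part of Fisher's direction, until none is left. One group of coordinates does this for the maximization and another for the minimization.

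Split $\mathbb R^p$ orthogonally as $\operatorname{span}(\mathbf u)\oplus E_+\oplus E_-$, with both $E_\pm$ nonzero. Let $\mathbf A$ have eigenvalues $a,b_+,b_-$ on these spaces, where $a$ satisfies (2) and
$$-\alpha<b_-<0<b_+<a.\tag3$$
This defines a mixture. Put $g_\pm=(a-b_\pm)/\rho$. On $U_\pm=\operatorname{span}(\mathbf u)\oplus E_\pm$ we have $\mathbf A=b_\pm\mathbf I+g_\pm\mathbf m\mathbf m'$, and hence
$$F=(b_\pm+g_\pm t)^2-k^2t^2.\tag4$$
When $g_\pm\ne k$, this quadratic is stationary at $t_\pm=g_\pm b_\pm/(k^2-g_\pm^2)$.

*Lemma 3.* Let $N\ge2$ be an integer.

(a) If $g_+<k$, $t_+=\rho/N$, and $\dim E_+\ge N-1$, then every member of a sequence of successive local maximizers of $F$ has $t\le\rho/N$.

(b) If $g_->k$ and $t_-<\rho$, then every local minimizer of $F$ on the unit sphere has $t=t_-$. If also $t_-=\rho/N$ and $\dim E_-\ge N-1$, then every member of a sequence of successive local minimizers has $t\le\rho/N$.

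Appendix A contains the proof. Substituting $b_\pm=a-\rho g_\pm$ shows that $t_\pm=\rho/N$ exactly when $g_\pm$ solves
$$(N-1)g^2-N(a/\rho)g+k^2=0.\tag5$$
A positive root gives $b=a-\rho g=\rho(k^2-g^2)/(Ng)$. Thus a root in $(0,k)$ gives $0<b<a$, and a root above $k$ gives $b<0$.

*Theorem 1.* Suppose that $D<D_*$ and $p\ge2/\alpha$. There is a $p$-dimensional mixture with weight $\alpha$ and distance $D$ for which every kurtosis direction satisfies
$$\frac{t(\mathbf d)}\rho\le\frac1{\lceil p/2\rceil},\qquad S(\mathbf d)<\frac2{\beta(p-2)}.$$
If $p\ge3/\alpha^2$, the projection on every kurtosis direction has a unimodal density. Both statements remain true when arbitrary local optimizers are used at each step.

*Proof.* Let $N=\lceil p/2\rceil\ge1/\alpha$. Since $k\rho<h$, we can choose $a>k\rho$ satisfying (2). The left side of (5) is positive at $0$ and negative at $k$, so its roots satisfy $0<g_+<k<g_-$. Their sum is $Na/\{(N-1)\rho\}$, whence
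$$b_-=a-\rho g_->-\frac a{N-1}>-\frac{1-\alpha}{N-1}\ge-\alpha.$$
So (3) holds. Take $\dim E_+=N-1$ and $\dim E_-=p-N\ge N-1$. Lemma 3 gives $t\le\rho/N$, and the bound on $S$ follows.

A mixture of two univariate normal densities is unimodal if the means differ by at most twice the smaller standard deviation (Behboodian 1970). With $v_i=\mathbf d'\mathbf P_i\mathbf d$, this condition reads $t\le4\alpha v_1$ and $t\le4(1-\alpha)v_2$. From (1) and $b_-\le q\le a<h$,
$$v_1>\alpha(\rho-t)\ge\alpha(N-1)t,\qquad v_2>\alpha-\frac2{N-1}.$$
If $p\ge3/\alpha^2$, then $N-1\ge5/(4\alpha^2)\ge5/(2\alpha)$. Therefore $4\alpha v_1>t$ and $4(1-\alpha)v_2\ge2v_2>1/(N-1)>t$. ∎

*Remark 1.* Every orthonormal basis contains a vector with $t/\rho\ge1/p$. The first bound is thus optimal within a factor of two.

*Remark 2.* The examples need not be extreme. Take $\alpha=.2$, $p=10$, and $a=\theta\rho$. After rescaling the coordinates, the construction gives
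$$.8\,N(\mathbf 0,\mathbf I)+.2\,N\big(D\mathbf e_1,\operatorname{diag}(1,\sigma_+^2\mathbf I_4,\sigma_-^2\mathbf I_5)\big),$$
where $\sigma_+^2$ and $\sigma_-^2$ tend to about $7.67$ and $.955$ as $D\to\infty$. All twenty directions have Fisher ratio below $25/16$, whatever the value of $D$.

*Remark 3.* For global optimizers the failure is stable. By Lemma 2(a), the bound on $t/\rho$, increased by any fixed positive amount, holds on an open set of mixtures. For the same reason it holds almost surely, for all large sample sizes, when the directions are computed from a sample.

### 3.2 The Guarantee Above the Threshold

The next lemma adds a matrix inequality to the first-order condition of Peña and Prieto (2001a). Its reduction to an ellipse is the device used in the Toeplitz–Hausdorff theorem.

*Lemma 4.* Let $\mathbf d$ minimize $F$ on the unit sphere, with values $t$ and $q$, and let $\nu=k^2t^2-q^2$. Then
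$$\mathbf M=q\mathbf A-k^2t\,\mathbf m\mathbf m'+\nu\mathbf I$$
is positive semidefinite, and $\mathbf M\mathbf d=0$.

*Proof.* Take a unit vector $\mathbf x$ and a plane containing $\mathbf x$ and $\mathbf d$. On its unit circle, with angle $\omega$, the pair $(t,q)$ is an affine function of $(\cos2\omega,\sin2\omega)$. Its range is an ellipse, a segment, or a point. From inside an ellipse we can reach the boundary by increasing $t$ at fixed $q$, which lowers $F$. So in every case $\mathbf d$ minimizes $F$ over the convex hull of the range. Differentiating toward $(t(\mathbf x),q(\mathbf x))$ gives
$$0\le q\{q(\mathbf x)-q\}-k^2t\{t(\mathbf x)-t\}=\mathbf x'\mathbf M\mathbf x.$$
Equality holds at $\mathbf x=\mathbf d$, so $\mathbf M\mathbf d=0$. ∎

Let $\alpha_1\approx.2383$ be the root of the decreasing polynomial $1-6\alpha+9\alpha^2-6\alpha^3$.

*Theorem 2.* Suppose that $\alpha>\alpha_0$ and $D\ge D_*$. In every dimension, every direction of minimum kurtosis satisfies
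$$t(\mathbf d)>t_0=\tfrac12\Big(\rho+\sqrt{\rho^2-h^2/k^2}\Big)\ge\rho/2.$$
Moreover, $t_*=t_0$ whenever
$$4k^2t_0^2<h(h+2\alpha).\tag6$$
Condition (6) holds on an interval of values of $D$ beginning at $D_*$. If $\alpha\le\alpha_1$, it holds for all $D\ge D_*$.

*Proof.* The inequality $\mathbf u'\mathbf M\mathbf u\ge0$ says that
$$k^2t(\rho-t)\le q(a-q).\tag7$$
Since $|a|<h\le k\rho$, we have $F(\mathbf d)\le F(\mathbf u)<0$, so $|q|<kt$. If $t\le\rho/2$, then
$$q(a-q)\le|q|(k\rho-|q|)<kt(k\rho-kt),$$
contradicting (7). Hence $t>\rho/2$. Now (7) gives $k^2t(\rho-t)\le a^2/4<h^2/4=k^2t_0(\rho-t_0)$, so $t>t_0$.

For sharpness, use the construction of Section 3.1 with $a$ slightly below $h$. Let $t_a=(\rho+\sqrt{\rho^2-a^2/k^2})/2$ and $g_-=2k^2t_a/a>k$. Then
$$b_-=\frac{a^2-4k^2t_a^2}{2a}<0,\qquad t_-=t_a<\rho,$$
and (6) gives $b_->-\alpha$ for $a$ close to $h$. For any $a>0$ and large $N$, equation (5) has a root in $(0,k)$. Take it as $g_+$, with $\dim E_+=N-1$. By Lemma 3, the maximizing directions have $t\le\rho/N$ and the first minimizing direction has $t=t_a$. The later minimizing directions have $t\le\rho-t_a$. Letting $a\uparrow h$ gives $t_*=t_0$.

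At $D_*$ the left side of (6) equals $h^2$, so (6) holds there. As $\rho$ grows, the left side increases and the right side strictly decreases. For $\alpha\le\alpha_1$ it therefore suffices to check the weak inequality at $\rho=1$. There it is equivalent to $g_0\le1-\alpha$, where $g_0=k(k+\sqrt{k^2-\theta^2})/\theta$ is the larger root of
$$r(g)=\theta g^2-2k^2g+\theta k^2.\tag8$$
This follows from $r(k)<0$, $k<1-\alpha$, and $r(1-\alpha)=(1-6\alpha+9\alpha^2-6\alpha^3)/3\ge0$. ∎

For $\alpha>\alpha_0$, the guaranteed squared correlation $t_*/\rho$ thus jumps from $0$ to exactly $1/2$ at $D_*$.

### 3.3 The Case of Distant Clusters

*Theorem 3.* If $\alpha\le\alpha_0$, then $S_*(\alpha,D)=0$ for every $D$. For fixed $\alpha>\alpha_0$, as $D\to\infty$,
$$S_*(\alpha,D)\sim\begin{cases}\big(k+\sqrt{k^2-\theta^2}\big)^2/(\beta\theta^2),&\alpha_0<\alpha\le\alpha_1,\\[2pt]3/(1-3\alpha),&\alpha_1\le\alpha<1/3,\\[2pt]2\sqrt3\,D,&\alpha=1/3,\\[2pt](1-9\theta^2)D^2,&1/3<\alpha\le1/2.\end{cases}$$

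*Proof.* The first assertion follows from Theorem 1 by letting $p\to\infty$. The case $\alpha_0<\alpha\le\alpha_1$ follows from Theorem 2 by letting $\rho\to1$. Appendix B treats the other cases. ∎

The value $1/3$ has a simple source. Expanding $\mathbf A$ and $\mathbf I$ in Lemma 4 gives
$$\mathbf M=\lambda_1\mathbf P_1+\lambda_2\mathbf P_2-\lambda_0\mathbf m\mathbf m',\tag9$$
where $\lambda_1=\nu-\alpha q$, $\lambda_2=\nu+(1-\alpha)q$, and $\lambda_0=k^2t-\theta q-\nu$. So $\mathbf M\mathbf d=0$ is an equation of the Anderson–Bahadur form. As $t\to1$, we have $q\to\theta$, and hence $\lambda_1\to\alpha-1/3$ and $\lambda_2\to2/3-\alpha$. When $\alpha<1/3$, the criterion rewards spread in the larger cluster.

Table 1 evaluates the formulas. It includes the threshold $D_0$ of the next section.

*Table 1. Thresholds and Guaranteed Fisher Ratio*

| $\alpha$ | $D_0^2$ | $D_*^2$ | $S_*$ as $D\to\infty$ |
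|---|---|---|---|
| .10 | 10.9 | ∞ | 0 |
| .20 | 111.4 | ∞ | 0 |
| .22 | 520.0 | 520.0 | 8.29 |
| .25 | 99.8 | 99.8 | 12 |
| .30 | 34.5 | 34.5 | 30 |
| 1/3 | 21.7 | 21.7 | $3.46D$ |
| .40 | 10.8 | 10.8 | $.64D^2$ |
| .50 | 4.9 | 4.9 | $D^2$ |

## 4. LIMITS FOR OTHER CRITERIA

### 4.1 The Information in the Fourth Moments

We now ask whether some other use of the same moments could do better. Define $D_0=D_*$ for $\alpha\ge\alpha_0$, and $D_0^2=1/\{(1-\alpha)(\theta-k)\}$ for $\alpha<\alpha_0$.

*Theorem 4.* (a) Let $D<D_0$. Consider any deterministic rule that selects $L$ directions in $\mathbb R^p$ from the mean, the covariance matrix, and the fourth central moments. For some mixture with weight $\alpha$ and distance $D$, all the selected directions have $t/\rho\le2\log(3L)/p$.

(b) If a mixture has $D\ge D_0$, then at most two lines occur as Fisher directions of mixtures, of any weight, sharing its covariance matrix and fourth central moments.

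*Proof.* The polynomial $F=(q-kt)(q+kt)$ vanishes identically exactly when $\mathbf A=\pm k\mathbf m\mathbf m'$. If $a=-k\rho$ satisfies (2), so does $a=k\rho$. The latter satisfies (2) exactly when $-\alpha<(k-\theta)\beta D^2<1-\alpha$, that is, when $D<D_0$.

(a) For each unit $\mathbf u$, take $\mathbf A=k\mathbf m\mathbf m'$. All these mixtures have the mean, covariance matrix, and fourth moments of $N(\mathbf 0,\mathbf I)$, so the rule returns the same directions for all of them. Draw $\mathbf u$ uniformly from the sphere. For unit $\mathbf d$, the even moments of $\mathbf u'\mathbf d$ are at most those of $N(0,1/p)$. Chernoff's bound gives $P\{(\mathbf u'\mathbf d)^2>s\}\le2e^{-ps/2}$. With $s=2\log(3L)/p$, the union of the $L$ events has probability at most $2/3$.

(b) By Lemma 1, the fourth cumulant is the quartic form $Q^2-\ell^4$. Here $Q$ is a quadratic form and $\ell(\mathbf x)$ is a nonzero multiple of $\mathbf m'\mathbf x$. The quartic is nonzero because $D\ge D_0$.

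Suppose another mixture represents it as $\tilde Q^2-\tilde\ell^4$, with $\tilde\ell$ not proportional to $\ell$. Then
$$(Q-\tilde Q)(Q+\tilde Q)=(\ell^2-\tilde\ell^2)(\ell^2+\tilde\ell^2).$$
The last factor is irreducible over the reals. By unique factorization, the factors on the left are $s(\ell^2+\tilde\ell^2)$ and $(\ell^2-\tilde\ell^2)/s$ in some order. Hence $Q=C\ell^2+B\tilde\ell^2$ with $C^2-B^2=1$, and $B\ne0$ because $Q^2\ne\ell^4$.

Any further candidate $\hat\ell$ not proportional to $\ell$ likewise gives $Q=\hat C\ell^2+\hat B\hat\ell^2$ with $\hat B\ne0$. Restricting to the hyperplane $\ell=0$ shows that $\hat\ell=c_1\ell+c_2\tilde\ell$ with $c_2\ne0$. Comparing coefficients of $\ell\tilde\ell$ gives $c_1=0$. ∎

For $\alpha>\alpha_0$, therefore, no rule of this kind with $\log L=o(p)$ has a dimension-free guarantee below the threshold attained by the single direction of minimum kurtosis. For $\alpha<\alpha_0$ and $D\ge D_0$, the moments determine two directions, one of which is exactly Fisher's. In that range it is the successive optimization that loses the information.

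### 4.2 The Jones–Sibson Index

Consider $J_w=w\kappa_3^2+\kappa_4^2$. The index of Jones and Sibson (1987) is $J_4/4$. It gives skewness the relative weight $w/(1+w)=.8$ recommended by Virta et al. (2015). With equal covariance matrices, every $w>0$ recovers Fisher's direction for every $\alpha$ (Radojičić et al. 2021). This can fail even for two spherical clusters with different variances.

*Theorem 5.* Fix $\alpha\in(0,1/2]$.

(a) If $8/3<w\le4$, there is $p_0=p_0(\alpha,w)$ with the following property. For all $p\ge p_0$ and all $D>0$, some mixture with proportional covariance matrices has $t(\mathbf d)/\rho=1/p$ for every member of every maximizing sequence for $J_w$.

(b) If $w>4$, there are $c>0$ and $D_1$, depending only on $\alpha$ and $w$, such that every maximizer of $J_w$ has $t\ge c$ whenever $D\ge D_1$. This holds for all dimensions and covariance matrices.

*Proof.* Along the line $q=b+(\theta-b)t$, Lemma 1 gives $\beta^2J_w=\psi_b(t)$, where
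$$\psi_b(t)=w\beta t(3q-2\theta t)^2+9(q^2-k^2t^2)^2.$$
In particular,
$$\psi_b(0)=9b^4,\qquad\psi_b'(0)=9b^2\{w\beta-4b(b-\theta)\},\qquad\psi_b(1)=w\beta\theta^2+\tfrac14(3\theta^2-1)^2>0.$$
On $[-\alpha,1-\alpha]$ we have $b(b-\theta)\le\beta$, with equality at both endpoints.

If (b) were false, Lemma 2(b) would give a $b$ in this interval for which $t=0$ maximizes $\psi_b$. Since $\psi_b(1)>0$, we would have $b\ne0$. Then $w>4$ gives $\psi_b'(0)>0$, a contradiction.

For (a), first take $b=b_w$, the positive root of $4b(b-\theta)=w\beta$. It lies in $(\theta,1-\alpha]$. With $\zeta=b-\theta\in(0,b]$, expansion gives
$$\psi_b(t)-\psi_b(0)=t^2(c_2+c_3t+c_4t^2),$$
$$c_3=4b\zeta\{(2b+\zeta)^2-9\zeta^2+9k^2\}>0,\qquad c_4=9(\zeta^2-k^2)^2\ge0.$$
Since $w>8/3$ and $4\beta=1-\theta^2$, we have $b^2=b\theta+w\beta/4>(1+5\theta^2)/6$. Using also $w\le4$,
$$\psi_b(0)>\tfrac14(1+5\theta^2)^2\ge\tfrac14(1-2\theta^2+5\theta^4)\ge\psi_b(1).$$
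Thus $c_2+c_3+c_4<0$. It follows that $\psi_b''(0)<0$ and that $0$ is the unique maximizer of $\psi_b$ on $[0,1]$.

By continuity there is $\eta>0$ such that, for all $b$ near $b_w$, the function $\psi_b$ is strictly concave on $[0,\eta]$ and is below $\psi_b(0)$ on $[\eta,1]$. Its maximizer $\tau(b)$ is therefore unique and continuous in $b$, with $\tau(b_w)=0$. For $b$ slightly below $b_w$ we have $\psi_b'(0)>0$, so $\tau(b)>0$. Hence such $b$ realize every value of $\tau$ in some interval $(0,1/p_0)$.

Given $p\ge p_0$, choose $b$ with $\tau(b)=\rho/p$, and set $\mathbf A=b\mathbf I+(\theta-b)\mathbf m\mathbf m'$. By (1),
$$\mathbf P_1=(1-\alpha-b)(\mathbf I-\mathbf m\mathbf m'),\qquad\mathbf P_2=(\alpha+b)(\mathbf I-\mathbf m\mathbf m').$$
These matrices are positive definite and proportional, and $\beta^2J_w=\psi_b(t)$ on the whole sphere.

Suppose that the first $j\le p-2$ directions have $t=\rho/p$. On the remaining sphere, $t$ ranges over $[0,(p-j)\rho/p]$, so the next maximizer also has $t=\rho/p$. The last direction has the same value because the total is $\rho$. ∎

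By Remark 1, the basis in (a) is as poor as an orthonormal basis can be. The ratio of the two covariance matrices stays bounded as $p\to\infty$ when $w<4$, and diverges when $w=4$.

*Remark 4.* Our results concern the choice of directions. We do not analyze the gap tests and reassignment steps that follow it in Peña and Prieto (2001a), and a unimodal projection may still carry label information through unequal variances. The factor of two in Remark 1 remains open, as does the exact value of $S_*$ at finite $D$ when (6) fails.

## APPENDIX A: PROOF OF LEMMA 3

Consider a subspace $H=U\oplus E$, with $U\subset U_\pm$, $E\subset E_\mp$, and $\dim U\ge2$. The projection of $\mathbf m$ on $H$ lies in $U$; suppose that its squared length is $\tilde\rho>0$. Decompose a unit vector of $H$ along this projection, the rest of $U$, and $E$. Then $(t,q)$ is the convex combination of
$$(\tilde\rho,\ b_\pm+g_\pm\tilde\rho),\qquad(0,b_\pm),\qquad(0,b_\mp)$$
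whose weights are the three squared lengths.

So $(t,q)$ ranges over a triangle with a vertical base. Its upper side ends at $(0,b_+)$ and its lower side at $(0,b_-)$. The vectors of $U$ are exactly those mapped to the side ending at $(0,b_\pm)$, and only this side is present if $E=\{0\}$. A small change in the weights can be realized by a small change in the vector. A local optimizer on the sphere therefore gives a local optimizer of $q^2-k^2t^2$ on the triangle.

(a) We show by induction that the space still available is $U\oplus E$, with $U\subset U_+$, $E\subset E_-$, $\tilde\rho=j\rho/N$, and $\dim U\ge j$, until $j=1$. Initially $j=N$. Once $j=1$, every remaining direction has $t\le\rho/N$.

Let $j\ge2$, and take a point off the upper side with $t>0$. If $q\ge0$, raising $q$ increases $F$. If $q<0$, moving toward $(0,b_-)$ increases $F$. On the base, $F=q^2$ has local maxima only at the endpoints. On the upper side, (4) is strictly concave, with maximum at $t_+=\rho/N<\tilde\rho$.

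Thus a local maximizer either lies in $E$, or lies in $U$ and has $t=\rho/N$. In the first case $j$ and $U$ are unchanged. In the second, $j$ and $\dim U$ both decrease by one.

(b) Let $H=U\oplus E_+$, with $U\subset U_-$, $\dim U\ge2$, and $\tilde\rho>t_-$. The vertex off the base has ordinate
$$b_-+g_-\tilde\rho>b_-+g_-t_-=k^2t_-/g_->0,$$
so $q>0$ on the upper side. At a point on neither the upper nor the lower side, increasing $t$ lowers $F$. At a point on the upper side only, decreasing $q$ lowers $F$. On the lower side, (4) is strictly convex, with minimum at $t_-$.

So every local minimizer lies in $U$ and has $t=t_-$. The first assertion is the case $U=U_-$. The second follows by the induction used in (a). ∎

## APPENDIX B: PROOF OF THEOREM 3

Assume that $\alpha\ge\alpha_1$.

*The limit of the minimizer.* Apply Lemma 2(b) to $-F$. As $D\to\infty$, any limit point of $t$ at a direction of minimum kurtosis minimizes
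$$(\theta-g+gt)^2-k^2t^2\quad\text{over }[0,1],$$
for some $g\in[-\alpha,1-\alpha]$. This function is nonnegative at $0$ and negative at $1$. The minimizer is therefore either $1$, or an interior point $\varphi(g)=g(g-\theta)/(g^2-k^2)$ with $|g|>k$.

For $g<-k$ we have $\varphi(g)>1$, which is impossible. For $g>k$, the derivative $\varphi'(g)$ has the sign of the convex function $r(g)$ in (8). Here $r(k)<0$ and $r(1-\alpha)\le0$, so $\varphi$ decreases on $(k,1-\alpha]$. Hence, uniformly over mixtures,
$$\liminf_{D\to\infty}t\ge\min\{1,\varphi(1-\alpha)\},\qquad\varphi(1-\alpha)=\frac{3\beta}{1-3\alpha^2}.\tag{B.1}$$
The last quantity is below $1$ exactly when $\alpha<1/3$.

*The case $\alpha<1/3$.* Choose $g_-$ slightly below $1-\alpha$, and set $b_-=\theta-g_-\in(-\alpha,0)$ and $a=\theta\rho+b_-(1-\rho)$. Then (2) holds. For large $D$ we have $a>0$ and $t_-=\varphi(g_-)<\rho$. Choose $g_+$ and $E_+$ as in the proof of Theorem 2.

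By Lemma 3 the first minimizing direction has $t=\varphi(g_-)$, which exceeds $\rho/2$ by Theorem 2. All the other directions have $t\le\rho/2$. Letting $g_-\uparrow1-\alpha$ and using (B.1), we obtain $t_*\to3\beta/(1-3\alpha^2)$. Equivalently, $S_*\to3/(1-3\alpha)$.

*The lower bounds for $\alpha\ge1/3$.* Let $\mathbf d$ minimize kurtosis. Put $v_i=\mathbf d'\mathbf P_i\mathbf d$ and $v=v_1+v_2=1-t$. By (B.1), $v\to0$ uniformly as $D\to\infty$.

Since $q=\theta t-\alpha v_1+(1-\alpha)v_2$, the coefficients in (9) are functions of $(v_1,v_2)$. They satisfy the identity $\lambda_1v_1+\lambda_2v_2=\lambda_0t$. Applying the Cauchy–Schwarz inequality to $\mathbf u'\mathbf M\mathbf d=0$ gives
$$\lambda_0^2t\rho=(\lambda_1\mathbf u'\mathbf P_1\mathbf d+\lambda_2\mathbf u'\mathbf P_2\mathbf d)^2\le(\lambda_1^2v_1+\lambda_2^2v_2)(1-\rho).$$
For small $v$ we have $\lambda_2>0$. With $\varepsilon=\lambda_1/\lambda_2$, it follows that
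$$\frac{S(\mathbf d)}{D^2}=\frac{t(1-\rho)}{v\rho}\ge R,\qquad R=\frac{(\varepsilon v_1+v_2)^2}{v(\varepsilon^2v_1+v_2)}.\tag{B.2}$$
For $\varepsilon>0$ we have Kantorovich's inequality $R\ge4\varepsilon/(1+\varepsilon)^2$, with equality at $v_2=\varepsilon v_1$. It follows by applying the arithmetic–geometric mean inequality to
$$(1+\varepsilon)(\varepsilon v_1+v_2)=\varepsilon v+(\varepsilon^2v_1+v_2).$$

As $v\to0$, we have $\varepsilon\to\varepsilon_0=(1-3\theta)/(1+3\theta)$. For $\alpha>1/3$ this gives $R\ge1-9\theta^2-o(1)$, as required.

For $\alpha=1/3$, expansion of $\lambda_1$ gives $\varepsilon=(2v_1-7v_2)/3+O(v^2)$. If $v_2\ge v^{3/2}$, then $R\sim v_2/v\ge v^{1/2}$. Otherwise $\varepsilon\sim2v/3$, and Kantorovich's inequality applies. In both cases $R\ge(8/3-o(1))v$. Since $S(\mathbf d)\sim9/(2v)$, (B.2) gives $S(\mathbf d)^2\ge(12-o(1))D^2$.

*The upper bounds for $\alpha\ge1/3$.* For $\alpha=1/2$, use $S\le D^2$. Let $1/3\le\alpha<1/2$ and let $v$ be small. Choose $v_2=\varepsilon_0v_1$ if $\alpha>1/3$, and $v_2=2v^2/3$ if $\alpha=1/3$. Then $0<\varepsilon<1$ and $\nu>0$. Also $R\to1-9\theta^2$ in the first case, and $R\sim8v/3$ in the second.

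For $s>1$, define a planar mixture, not yet standardized, by
$$\mathbf m=\begin{pmatrix}\sqrt t\\0\end{pmatrix},\qquad\mathbf P_1=\begin{pmatrix}v_1&1\\1&s/v_1\end{pmatrix},\qquad\mathbf P_2=\begin{pmatrix}v_2&-\varepsilon\\-\varepsilon&s\varepsilon^2/v_2\end{pmatrix}.$$
Its projection on $\mathbf e_1$ has variance one and the prescribed $t,v_1,v_2$. The matrix (9) is diagonal, with first entry zero and second entry positive. So every unit-variance direction other than $\pm\mathbf e_1$, with values $\tilde t$ and $\tilde q$, satisfies $k^2t\tilde t-q\tilde q<\nu$.

If such a direction had $\tilde\nu=k^2\tilde t^2-\tilde q^2\ge\nu$, then $k^2t\tilde t-q\tilde q$ would be positive, with square
$$\nu\tilde\nu+k^2(t\tilde q-\tilde tq)^2\ge\nu^2.$$
This is a contradiction. Thus $\pm\mathbf e_1$ are the only directions of minimum kurtosis.

Inverting $\mathbf P_1+\mathbf P_2$ gives $S(\mathbf e_1)/D^2=1-(1-R)/s$, which takes every value in $(R,1)$ as $s$ varies. We can therefore choose $v$ to fix $S(\mathbf e_1)=(1-v)/(\beta v)$, and then $s$ to fix $D$. For all large $D$ this achieves $S(\mathbf e_1)=cD^2$ with any fixed $c\in(1-9\theta^2,1)$ when $\alpha>1/3$. When $\alpha=1/3$, it achieves $S(\mathbf e_1)=cD$ with any fixed $c>2\sqrt3$.

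It remains to control the other directions. Standardize the mixture and append a third coordinate, on which $\mathbf m$ vanishes and $\mathbf A$ has eigenvalue $\theta/2$. The matrix $\mathbf M$ gains the positive diagonal entry $\nu+q\theta/2$, so the minimizer is unchanged. The later minimizing directions have $t\le v\to0$.

On the planar direction with $t=0$, the ratio of the forms $\mathbf P_2$ and $\mathbf P_1$ is $\varepsilon^2v_1/v_2\to\varepsilon_0$. Its value of $q$ therefore tends to $\varepsilon_0/(1+\varepsilon_0)-\alpha=-\theta$. So, in an orthonormal basis beginning with $\mathbf u$,
$$\mathbf m\to(1,0,0)',\qquad\mathbf A\to\operatorname{diag}(\theta,-\theta,\theta/2).$$
For this limit, $F\le\theta^2$, with equality only on the second axis. On the remaining plane $F=\theta^2(1+t)^2/4-k^2t^2$, which is maximized at $\tau=\theta^2/(4k^2-\theta^2)\in(0,1)$. The limiting maximizing sequences thus have $t=0,\tau,1-\tau$. By Lemma 2(a), the Fisher ratios of all the maximizing directions stay bounded as $D\to\infty$. Letting $c$ decrease to its lower limit completes the proof. ∎

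## REFERENCES

Anderson, T. W., and Bahadur, R. R. (1962), "Classification Into Two Multivariate Normal Distributions With Different Covariance Matrices," *Annals of Mathematical Statistics*, 33, 420–431.

Auddy, A., and Yuan, M. (2023), "Large Dimensional Independent Component Analysis: Statistical Optimality and Computational Tractability," arXiv:2303.18156.

Becquart, C., Archimbaud, A., Ruiz-Gazen, A., Prilć, L., and Nordhausen, K. (2024), "Invariant Coordinate Selection and Fisher Discriminant Subspace Beyond the Case of Two Groups," arXiv:2409.17631.

Behboodian, J. (1970), "On the Modes of a Mixture of Two Normal Distributions," *Technometrics*, 12, 131–139.

Bickel, P. J., Kur, G., and Nadler, B. (2018), "Projection Pursuit in High Dimensions," *Proceedings of the National Academy of Sciences*, 115, 9151–9156.

Brubaker, S. C., and Vempala, S. S. (2008), "Isotropic PCA and Affine-Invariant Clustering," arXiv:0804.3575.

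Grozavescu, R. D., and Girolami, M. (2026), "Search Dimension in Unlabeled Projection Pursuit: A Scaling Law for Subspace Restriction," arXiv:2609.37917.

Jones, M. C., and Sibson, R. (1987), "What Is Projection Pursuit?," *Journal of the Royal Statistical Society*, Ser. A, 150, 1–18.

Loperfido, N. (2013), "Skewness and the Linear Discriminant Function," *Statistics and Probability Letters*, 83, 93–99.

Peña, D., and Prieto, F. J. (2001a), "Cluster Identification Using Projections," *Journal of the American Statistical Association*, 96, 1433–1445.

——— (2001b), "Multivariate Outlier Detection and Robust Covariance Matrix Estimation," *Technometrics*, 43, 286–310.

Peña, D., Prieto, F. J., and Viladomat, J. (2010), "Eigenvectors of a Kurtosis Matrix as Interesting Directions to Reveal Cluster Structure," *Journal of Multivariate Analysis*, 101, 1995–2007.

Radojičić, U., Nordhausen, K., and Virta, J. (2021), "Large-Sample Properties of Unsupervised Estimation of the Linear Discriminant Using Projection Pursuit," *Electronic Journal of Statistics*, 15, 6677–6739.

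Tyler, D. E., Critchley, F., Dümbgen, L., and Oja, H. (2009), "Invariant Co-ordinate Selection," *Journal of the Royal Statistical Society*, Ser. B, 71, 549–592.

Virta, J., Nordhausen, K., and Oja, H. (2015), "Joint Use of Third and Fourth Cumulants in Independent Component Analysis," arXiv:1505.02613.
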